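\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Topk}{\mathtt{Top}_k}
\newcommand{\Randk}{\mathtt{Random}_k}

\begin{document}
\title{Decentralized Optimization with Sharp Privacy Amplification via Arbitrary Memoryless Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed messages can lower the noise needed for differential privacy, but existing analyses treat particular compressors. We prove one amplification theorem that covers data-dependent sparsifiers, vector quantizers and event triggers. After unbiased rounding and a public rotation, a memoryless message carrying on average $\bar k$ real numbers and a label of entropy $H$ reduces the required noise variance by the factor $O((\bar k+H)/d)$ in dimension $d$, down to an explicit floor. For long runs we determine the required noise exactly, including the constant, for every such compressor. We also show that the bound stated by Huo et al.\ fails for their algorithm, which keeps a private residual. Our algorithm converges on non-convex problems, with a limiting error bound that does not depend on the compressor.
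\end{abstract}

\section{Introduction}
In decentralized optimization, agents train a common model by talking only to their neighbors~\cite{lian}. Their messages are expensive when the model is large, and they can expose training data~\cite{zhu}. Compression addresses the first problem, and noise calibrated to differential privacy (DP)~\cite{dwork} addresses the second. Since a shorter message should reveal less, it is natural to ask how much noise compression saves.

The answer is well understood when the transmitted coordinates are chosen without looking at the data. Hu et al.~\cite{hu} showed that a random mask of $k$ coordinates out of $d$ saves the factor $k/d$ under a coordinate-wise gradient bound. Zhou et al.~\cite{zhou} perturb and share a fixed block of parameters. Chen et al.~\cite{chen23,chen24} obtain amplification from masks that a trusted server keeps secret.

Data-dependent compressors have been studied case by case. There are results for one-shot top-$k$ selection with Laplace noise~\cite{qiao}, for stochastic quantizers~\cite{jin23,xie}, and for the signs or the truncation of a Gaussian mechanism~\cite{jin25,bounded}. Other work designs a special code for a given private mechanism~\cite{ppr}, which does not tell us how much privacy a given code provides. In statistics, Barnes et al.~\cite{barnes20,barnes21} proved that $b$ bits of a Gaussian observation carry Fisher information of trace $O(b)$. That bound is infinitesimal and averaged over directions, whereas DP concerns worst-case inputs and rare events.

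Our starting point is the main theorem of Huo et al.~\cite{huo}. It states that $\Topk$ sparsification and activation with probability $p\ge1/2$ reduce the noise variance of a decentralized algorithm by the factor $kp^2/d$. The theorem needs a coordinate-wise gradient bound and does not let the user choose $\delta$. Its authors set quantizers aside as intractable and leave stochastic event triggers open. We remove these restrictions and find the correct factor. Our contributions are the following.
\begin{itemize}
\item[1)] We give a decentralized method (\textbf{Algorithm~\ref{alg}}) and a finite-horizon amplification bound with explicit constants (\textbf{Theorem~\ref{thm:main}}). The bound holds for every memoryless compressor in Definition~\ref{def:comp}, every activation probability and arbitrarily small $\delta$, under a Euclidean gradient bound. We know of no earlier amplification bound for arbitrary compressors.
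\item[2)] We identify the exact amplification factor for long runs (\textbf{Theorem~\ref{thm:exact}}). It is the fraction of the variance of a Gaussian vector that the message explains. For $\Topk$ it is $\Theta(p\frac kd\log\frac{ed}k)$. We also prove that sparsification saves at most a constant factor in long runs of the algorithm of~\cite{huo} (\textbf{Theorem~\ref{thm:memory}}), so a change of algorithm is necessary.
\item[3)] We prove convergence for non-convex losses (\textbf{Theorem~\ref{thm:conv}}, \textbf{Corollary~\ref{cor}}). Asymptotically, the saved noise exactly pays for the distortion of the compressor, even with one-bit gradient messages.
\end{itemize}

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:alg} builds the algorithm. Privacy and convergence are treated in Sections~\ref{sec:priv} and~\ref{sec:conv}. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:end} concludes.

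\emph{Notation:} We write $[x]_j$ for a coordinate, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. Logarithms and entropies use base $e$. Throughout, $d\ge2$, $Z\sim\mathcal N(0,I_d)$, and $\Phi$ is the standard normal distribution function. Expectation given the history before iteration $t$ is $\E_t$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Basic Setup}
Each of $n$ agents holds $q$ records. Together they minimize
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1q\sum_{j=1}^ql_i(x,\zeta_i^{(j)})
\]
over $\R^d$, starting from a public point $x_0$.

\begin{assumption}\label{as:f}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$ for some $\Delta>0$.
\end{assumption}
\begin{assumption}\label{as:g}
For all $i,x,\zeta$ we have (a) $\|\nabla l_i(x,\zeta)\|\le G$ or, more strongly, (b) $\max_j|[\nabla l_i(x,\zeta)]_j|\le G/\sqrt d$.
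\end{assumption}
\begin{assumption}\label{as:w}
The mixing matrix $W=(w_{ij})$ of the network is symmetric and doubly stochastic, and $\rho:=1-\|W-\frac1n\mathbf1\mathbf1^\top\|>0$.
\end{assumption}
Let $\phi=\|I-W\|\le2$. The analysis in~\cite{huo} uses Assumption~\ref{as:g}(b). Our lower bounds use the following losses, which satisfy it:
\begin{equation}\label{eq:lin}
l_i(x,\zeta)=\zeta G\langle\mathbf1,x\rangle/\sqrt d,\qquad\zeta\in\{-1,1\}.
\end{equation}

\subsection{Differential Privacy}
The \emph{transcript} consists of all messages, their timing and all shared randomness. Two datasets are neighbors if they differ in one record of one agent.
\begin{definition}
An algorithm is $(\varepsilon,\delta)$-DP if its transcript laws $P,P'$ on any two neighbors satisfy $P(\mathcal O)\le e^\varepsilon P'(\mathcal O)+\delta$ for every event $\mathcal O$.
\end{definition}
If $R=dP/dP'$, the least $\delta$ for this ordered pair is $\E'(R-e^\varepsilon)_+$, where $\E'$ refers to $P'$. For two unit-variance Gaussians whose means differ by $\mu$, it equals~\cite{balle}
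\[
\Psi_\varepsilon(\mu)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big).
\]
This function increases strictly from $0$ to $1$. Let $\mu_{\varepsilon,\delta}=\Psi_\varepsilon^{-1}(\delta)$.

\subsection{Sparsified Decentralized Momentum SGD}
Let $g_{i,t}$ be the gradient at $x_{i,t}$ of a uniformly sampled local record. The algorithm DO-ADP of~\cite{huo} draws $\theta_{i,t}\sim\mathcal N(0,\sigma^2I_d)$ and an activation bit $\eta_{i,t}$ of mean $p$. From $m_{i,0}=\hat x_{i,0}=0$ it iterates
\begin{align*}
m_{i,t+1}&=\eta_{i,t}(g_{i,t}+\theta_{i,t})+\beta m_{i,t},\\
x_{i,t+1}&=x_{i,t}-\alpha\eta_{i,t}m_{i,t+1}+\gamma\textstyle\sum_jw_{ij}(\hat x_{j,t}-\hat x_{i,t}),\\
\hat x_{i,t+1}&=\hat x_{i,t}+\eta_{i,t}\Topk(x_{i,t+1}-\hat x_{i,t}),
\end{align*}
and transmits the increments of $\hat x_{i,t}$. Here $\Topk$ keeps the $k$ coordinates of largest magnitude. For $T\ge q^2\varepsilon^2/(4p^2)$ iterations, \cite[Theorem~1]{huo} asserts $(\varepsilon,\delta)$-DP for some $\delta\in(0,1]$ whenever
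\begin{equation}\label{eq:old}
\sigma^2\ge\frac{160kp^2T\log(1.25/\delta_0)G^2}{q^2d\varepsilon^2}.
\end{equation}
At equality, its proof gives $\delta=1-(1-\varepsilon/\sqrt5)(1-p\delta_0)^T$.

\subsection{Problem Statement}
We study three questions.
\begin{itemize}
\item[(a)] Which ways of saving communication amplify privacy?
\item[(b)] How much noise is necessary and sufficient for each?
\item[(c)] What does the saved noise buy in accuracy?
\end{itemize}

\section{Algorithm Development}\label{sec:alg}
\subsection{Compressed Communication}
We allow any message made of a discrete label and some real measurements selected by that label.
\begin{definition}\label{def:comp}
A \emph{$(k,N)$-compressor} $\cC$ draws a fresh public seed $\omega$, independent of its input. For $1\le j\le N$, the seed determines a matrix $A_j\in\R^{k_j\times d}$ with orthonormal rows, where $0\le k_j\le k$, and a measurable function $\chi_j:\R^d\to[0,1]$, where $\sum_j\chi_j=1$. On input $y$, the compressor picks $J=j$ with probability $\chi_j(y)$ and outputs $\cC(y)=(\omega,J,A_Jy)$.
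\end{definition}
For $\Topk$ the label is the support, so $N=\binom dk$. For $\Randk$ the support is a uniformly random seed, so $N=1$. Any $b$-bit quantizer has $k=0$ and $N=2^b$. An event trigger adds a label for silence. Random activation is a bit of the seed that forces silence with probability $1-p$. The \emph{explained variance} of $\cC$ is
\begin{equation}\label{eq:kappa}
\kappa=\frac1d\,\E\big\|\E[Z\mid\cC(Z)]\big\|^2\in[0,1].
\end{equation}

\subsection{Symmetrization and Noise Perturbation}
A compressor could spend its whole message on the norm of the gradient, or on the one direction in which two records differ. We prevent this by symmetrizing its input. Let $r=G/\sigma$. The gradient $g$ is rounded, as in~\cite{duchi}, to a random point $v$ of a set $\cV$ with $\E[v\mid g]=g/\sigma$. It is then multiplied by a matrix $U$. There are two modes.

\emph{Sphere mode} applies to any compressor under Assumption~\ref{as:g}(a). Here $\cV=\{v:\|v\|=r\}$ and $v=\pm rg/\|g\|$ with probabilities $(1\pm\|g\|/G)/2$, using any fixed direction if $g=0$. The matrix $U$ is a fresh, public, Haar-distributed orthogonal matrix.

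\emph{Cube mode} applies to $\Topk$ and $\Randk$, with activation probability $p\in(0,1]$, under Assumption~\ref{as:g}(b). Here $\cV=\{\pm r/\sqrt d\}^d$, the coordinates are rounded independently, and $U=I$. Thus the sparsifier and gradient bound of~\cite{huo} need no rotation.

In both modes the message is $s=\cC(Uv+Z)$ with $Z$ private. In the units of the gradient, the added noise is $\mathcal N(0,\sigma^2I_d)$.

To decode, let $V$ be uniform on $\cV$ and $S=\cC(V+Z)$. Define
\begin{equation}\label{eq:dec}
\begin{gathered}
h(s)=\E[V\mid S=s],\qquad\vartheta=\E\|h(S)\|^2/r^2,\\
\hat g=\sigma U^\top h(s)/\vartheta,
\end{gathered}
\end{equation}
with $\hat g=0$ if $\vartheta=0$. Neither $h$ nor $\vartheta$ depends on the data. Removing bias by a rotation and a rescaling is an idea from~\cite{drive}.

\subsection{Consensus with Public States}
As in difference compression~\cite{tang}, an agent moves only by what it has transmitted, so its neighbors know its state exactly. Let $o_{i,t}=\sum_jw_{ij}(x_{j,t}-x_{i,t})$. With probability $p_0$, agent $i$ sends $k_0$ uniformly chosen coordinates of $o_{i,t}$. Put $\varpi=p_0k_0/d>0$, and let $\hat o_{i,t}$ be the transmitted vector, padded with zeros and divided by $\varpi$.

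The coin used here may be the activation bit of $\cC$. With that choice and $k_0=k$, an active agent sends at most $2k$ real numbers and an inactive agent sends nothing.

\begin{algorithm}[t]
\caption{Decentralized SGD with Symmetrized Compression}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $W,\alpha,\gamma,\sigma,T,\cC,p_0,k_0$, a mode, and $x_{i,0}=x_0$.
\FOR{$t=0,\dots,T-1$ and each agent $i$, independently}
\STATE Sample a local record uniformly and compute $g_{i,t}$.
\STATE Round $g_{i,t}$ to $v_{i,t}\in\cV$. Draw $U_{i,t}$ and $Z_{i,t}$.
\STATE Send $s_{i,t}=\cC(U_{i,t}v_{i,t}+Z_{i,t})$ and $\hat o_{i,t}$.
\STATE For $j=i$ and each neighbor $j$, decode $\hat g_{j,t}$ by~\eqref{eq:dec} and set $x_{j,t+1}=x_{j,t}-\alpha\hat g_{j,t}+\gamma\hat o_{j,t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}\label{sec:priv}
This section answers questions (a) and (b). For the message $S=\cC(V+Z)$, let $\bar k=\E k_J$ and let $H$ be the conditional entropy of $J$ given $\omega$. Define the \emph{communication cost}
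\[
K=\begin{cases}(\sqrt{\bar k}+\sqrt{2H})^2&\text{in sphere mode},\\ \kappa d&\text{in cube mode}.\end{cases}
\]
It does not depend on the data, although in sphere mode it may depend on $\sigma$. With activation probability $p$, both modes satisfy
\[
K\le p\big(\sqrt k+\sqrt{2\log N}\big)^2
\]
for every $\sigma$; see~\eqref{eq:energy} for cube mode.

Let $P_v$ be the law of $(U,\cC(Uv+Z))$. Let $\bar P=\E P_V$, with expectation $\bar\E$, and let $\sL_v=dP_v/d\bar P$. The key step is to show that $\sL_v$ is close to $1$, both on average and in the tails.

\begin{lemma}\label{lem:one}
Let $\Lambda\ge3$, $\xi\in(0,\frac14]$, $B=k+2\log N+2\Lambda$ and $c=r^2/(d-1)$. If $c\le\xi^2/(6\Lambda B)$, then every $v\in\cV$ satisfies
\[
\bar\E[\sL_v\log\sL_v]\le0.525\,cK,\quad\bar\E(|\sL_v-1|-\xi)_+\le4e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}
The lemma allows $r^2$ to be of order $d/(\Lambda B)$. It therefore applies even when the noise is far too weak to protect the uncompressed vector.

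Now take neighbors that differ at agent $i$. All states are functions of the past transcript. Given the past, $(U_{i,t},s_{i,t})$ follows a mixture of the laws $P_v$ in which each record has weight $1/q$. Given this pair as well, the rest of iteration $t$ has the same law under both datasets. The likelihood ratio of the transcript is therefore
\begin{equation}\label{eq:ratio}
R=\prod_{t=0}^{T-1}(1+\Xi_t),\quad\Xi_t=\frac{\varphi_t-\varphi_t'}{q\bar\varphi_t},\quad\E'_t\Xi_t=0.
\end{equation}
Here $\varphi_t,\varphi'_t$ are the densities produced by the two differing records, and $\bar\varphi_t$ is the density of the whole mixture under the second dataset.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with a $(k,N)$-compressor in either mode, under the corresponding part of Assumption~\ref{as:g}. For $T\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, put
\[
\ell=\log\frac2\delta,\quad\Lambda=\log\frac{30T}\delta,\quad\xi=\frac14\min\Big\{1,\frac{q\varepsilon}{2\ell}\Big\},
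\]
and $B=k+2\log N+2\Lambda$. The algorithm is $(\varepsilon,\delta)$-DP if
\begin{equation}\label{eq:noise}
\sigma^2\ge\frac{G^2}{d-1}\max\Big\{\frac{16KT\ell}{q^2\varepsilon^2},\ \frac{6\Lambda B}{\xi^2}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
The second term of~\eqref{eq:noise} makes Lemma~\ref{lem:one} applicable. We truncate the likelihoods and then bound a moment of $R$, following the accounting method of~\cite{abadi,wbk}.

Let $D_v$ be $\sL_v-1$ clipped to $[-\xi,\xi]$, so that $|\bar\E D_v|\le4e^{-\Lambda}$. Scale down its positive or its negative part to obtain a function $\tilde D_v$ of mean zero. Then $|\tilde D_v|\le|D_v|$ and $\bar\E|\tilde D_v-D_v|=|\bar\E D_v|$. Hence $\tilde P_v=(1+\tilde D_v)\bar P$ is within total variation $4e^{-\Lambda}$ of $P_v$.

The function $(1+u)\log(1+u)-u$ is at least $u^2/(2+2u/3)$ on $[-1,\infty)$, and it grows as $u$ moves away from $0$. Thus
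\[
\bar\E\tilde D_v^2\le\bar\E D_v^2\le\tfrac{13}6\,\bar\E[\sL_v\log\sL_v]\le1.14\,cK.
\]

Replace $P_v$ by $\tilde P_v$ at agent $i$ in every iteration. Each of the two transcript laws moves by at most $4Te^{-\Lambda}=2\delta/15$ in total variation. Formula~\eqref{eq:ratio} holds for the modified laws, whose densities with respect to $\bar P$ are mixtures of the functions $1+\tilde D_v$. In particular $\bar\varphi_t\ge3/4$. With the triangle inequality in $L^2(\bar P)$, this gives
\[
|\Xi_t|\le\frac{8\xi}{3q},\qquad\E'_t\Xi_t^2=\bar\E\frac{(\varphi_t-\varphi'_t)^2}{q^2\bar\varphi_t}\le\frac{6.08\,cK}{q^2}.
\]
Take $\lambda=2\ell/\varepsilon\ge2$, so that $\lambda|\Xi_t|\le2/3$. Taylor's formula and $\int_0^1(1-u)e^{2u/3}du<0.64$ yield
\[
(1+\Xi_t)^\lambda\le1+\lambda\Xi_t+0.64\lambda^2\Xi_t^2.
\]
Iterating conditional expectations and using the first term of~\eqref{eq:noise}, we get
\[
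\E'R^\lambda\le\exp(4\lambda^2cKT/q^2)\le e^\ell.
\]
Since $(u-1)_+\le u^\lambda/4$ for $u\ge0$,
\[
\E'(R-e^\varepsilon)_+\le\tfrac14e^\varepsilon e^{-\lambda\varepsilon}e^\ell\le e^{-\ell}=\delta/2.
\]
Undoing the replacement adds at most $(1+e)2\delta/15<\delta/2$.
\end{proof}

\begin{remark}
For $\Randk$, the coefficient $160kp^2/d$ in~\eqref{eq:old} becomes $16kp/(d-1)$, and $\delta$ is now the prescribed parameter of the whole run. For any $b$-bit quantizer the coefficient is at most $23bp/(d-1)$. The second term of~\eqref{eq:noise} replaces the horizon condition of~\cite{huo}. If $q\varepsilon\ge2\ell$, it is inactive once $T\ge6\Lambda Bq^2\varepsilon^2/(K\ell)$. For $\Topk$ and $\Randk$, this horizon is $q^2\varepsilon^2/p$ up to logarithmic factors.
\end{remark}

For long runs, the required noise can be found exactly.

\begin{theorem}\label{thm:exact}
Fix $d,q,G$, $\varepsilon>0$, a mode, and a compressor with $\kappa>0$. Let $\delta_T$ be the least $\delta$ such that $T$ iterations of Algorithm~\ref{alg} are $(\varepsilon,\delta)$-DP for all losses allowed in that mode. If $T\to\infty$ and $2G\sqrt{\kappa T}/(q\sigma)\to\mu\in(0,\infty)$, then $\delta_T\to\Psi_\varepsilon(\mu)$. Consequently, for $\delta\in(0,1)$ and all large $T$, the variance
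\begin{equation}\label{eq:exact}
\sigma^2=\frac{C\kappa TG^2}{q^2\mu_{\varepsilon,\delta}^2}
\end{equation}
guarantees $(\varepsilon,\delta)$-DP if $C>4$, and does not if $0<C<4$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Algorithm~\ref{alg} discards what it does not send. DO-ADP stores it in $x_{i,t}-\hat x_{i,t}$ and sends it later, which cancels the amplification.

\begin{theorem}\label{thm:memory}
Under Assumption~\ref{as:w}, run DO-ADP on~\eqref{eq:lin} with $x_0=0$, $p=1$, $\alpha>0$, $\beta\in[0,1)$ and $0<\gamma\le\frac{\rho k}{d(8\rho+4\phi^2)}$. Suppose $T\ge\max\{\frac2{1-\beta},\frac{576nd^3}{k^2\rho^2}\}$. If the run is $(\varepsilon,\delta)$-DP, then
\[
\sigma^2\ge\frac{(1-\delta)TG^2}{6(1+e^\varepsilon)q^2}-G^2.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:memory}.\end{proof}

\begin{remark}
The step size $\gamma$ of~\cite[Theorem~2]{huo} lies in this range. Fix $n,W,q,\beta$, and take $k=p=\varepsilon=1$, $T=d^4$, $\delta_0=T^{-2}$ and equality in~\eqref{eq:old}. As $d\to\infty$, Theorem~\ref{thm:memory} forces $\delta\to1$, while the proof in~\cite{huo} gives $\delta\to1/\sqrt5$. So~\eqref{eq:old} does not guarantee any fixed $\delta<1$. The sensitivity argument there treats the selected coordinates as fixed and does not account for the stored residual.
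\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We turn to question (c), starting with the decoded gradient. Assume $\vartheta>0$ and put $\Gamma=G^2/\vartheta$.

\begin{lemma}\label{lem:dec}
The decoder~\eqref{eq:dec} has the following properties.
\begin{itemize}
\item[i)] $\E[\hat g\mid g]=g$ and $\E[\|\hat g\|^2\mid g]=\Gamma$.
\item[ii)] In cube mode, $\kappa\Gamma\le d\sigma^2+(2k+4\log N+4)G^2$.
\item[iii)] For a fixed compressor with $\kappa>0$, we have $\vartheta>0$ for large $\sigma$, and $\kappa\Gamma/(d\sigma^2)\to1$ as $\sigma\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:dec}.\end{proof}

Write $\bar x_t=\frac1n\sum_ix_{i,t}$ and $\mathcal G_T=\frac1T\sum_{t<T}\E\|\nabla f(\bar x_t)\|^2$.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:f}--\ref{as:w} hold, and let $\gamma=\varpi/8$, $0<\alpha\le1/L$ and $\Gamma'=\Gamma+G^2/(\gamma\rho)$. Then Algorithm~\ref{alg} satisfies
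\[
\mathcal G_T\le\frac{2\Delta}{\alpha T}+\frac{3\alpha L\Gamma'}n+\frac{2\alpha^2L^2\Gamma'}{\gamma\rho}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{corollary}\label{cor}
In Theorem~\ref{thm:conv}, take $\alpha=\min\{1/L,\sqrt{2n\Delta/(3L\Gamma'T)}\}$.
\begin{itemize}
\item[i)] In cube mode, suppose that~\eqref{eq:noise} is an equality and that its first term attains the maximum. Then the run is $(\varepsilon,\delta)$-DP and
\[
\mathcal G_T\le\frac{28G\sqrt{dL\Delta\ell}}{q\varepsilon\sqrt n}+5G\sqrt{\frac{L\Delta}{\gamma\rho nT}}+\frac{2nL\Delta}{\gamma\rho T}.
\]
\item[ii)] For any fixed compressor with $\kappa>0$, use~\eqref{eq:exact} with $C=25/6$. Then the run is $(\varepsilon,\delta)$-DP for large $T$, and
\[
\limsup_{T\to\infty}\mathcal G_T\le\frac{10G\sqrt{dL\Delta}}{q\mu_{\varepsilon,\delta}\sqrt n}.
\]
\end{itemize}
\end{corollary}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

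\begin{remark}
Asymptotically, compression multiplies the required $\sigma^2$ by $\kappa$ and the ratio $\Gamma/\sigma^2$ by $1/\kappa$. It therefore neither helps nor harms the decoded gradient at a given privacy level. The limiting error has the usual order of uncompressed private SGD, and we do not claim that order as new. In the last term of Theorem~\ref{thm:conv}, the second moment $\Gamma$ is multiplied by $O(1/(\rho\varpi))$. The corresponding multiplier in~\cite[Theorem~2]{huo} has order $1/(\rho^4\varpi^2)$, with $\varpi=pk/d$.
\end{remark}

\section{Examples}\label{sec:ex}
Table~\ref{tab} evaluates~\eqref{eq:kappa} for four compressors. Random activation multiplies each entry by $p$.

\begin{table}[h]
\caption{Amplification factors at $p=1$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
Compressor&$\kappa d$\\\hline
$\Randk$&$k$\\\hline
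$\Topk$&$\Theta(k\log(ed/k))$\\\hline
Signs of $b$ fixed coordinates&$2b/\pi$\\\hline
Index of the largest of $N\le d$ coordinates&$(2-o_N(1))\log N$\\\hline
\end{tabular}
\end{table}

\subsection{Sparsifiers and Quantizers}
For both sparsifiers, $\kappa d$ is the expected energy retained from $Z$; see~\eqref{eq:energy}, which also gives the upper bound for $\Topk$. For the lower bound, keep the largest magnitude in each of $k$ disjoint blocks of size $\lfloor d/k\rfloor$. The third row follows from $\E|[Z]_1|=\sqrt{2/\pi}$; the case $b=d$ is the compressor studied in~\cite{jin25}. In the last row, $(\E\max_{j\le N}[Z]_j)^2\le\kappa d\le2\log N$ by Jensen's inequality and Lemma~\ref{lem:F}.

In every row $K=\Theta(\kappa d)$. By Theorem~\ref{thm:exact}, the linear dependence on $K$ in Theorem~\ref{thm:main} cannot be improved. Moreover, $\mu_{\varepsilon,\delta}^{-2}\sim2\ell/\varepsilon^2$ as $\delta\to0$. In cube mode, the first term of~\eqref{eq:noise} thus exceeds the exact threshold by a factor that tends to $2d/(d-1)$.

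\subsection{Stochastic Event Triggering}
Apply the trigger of Han et al.~\cite{han} to the noisy input $y$. The agent stays silent with probability $e^{-\tau\|y\|^2/2}$ and otherwise applies $\Topk$ or $\Randk$. On input $Z$ it transmits with probability $p=1-(1+\tau)^{-d/2}$.

Unsent coordinates still have conditional mean zero by sign symmetry. The retained energy $\cE$ is homogeneous of degree two, so a change of scale gives $\E[\cE e^{-\tau\|Z\|^2/2}]=(1+\tau)^{-d/2-1}\E\cE$. The trigger therefore multiplies $\kappa$ by exactly
\[
1-(1-p)^{1+2/d}\in[\,p,\ (1+2/d)p\,].
\]
For triggers of this form, this answers the question raised in the conclusion of~\cite{huo}.

\section{Conclusion}\label{sec:end}
After symmetrization, the noise needed by a memoryless compressor scales at most linearly with its communication cost, down to an explicit floor. For long runs the exact factor is its explained variance. A private residual can remove this benefit.

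Two questions remain open. We do not know whether a fast structured transform can replace the shared dense rotation for all compressors. We also have not determined the best second term in~\eqref{eq:noise}, which governs short runs.

\appendices
\section{Auxiliary Lemmas}
Write $\operatorname{Ent}(X)=\E[X\log X]-\E X\log\E X$.
\begin{lemma}[Logarithmic Sobolev inequality~\cite{mw,bgl}]\label{lem:lsi}
Let $V$ be uniform on the sphere of radius $r$ in $\R^d$, and let $c=r^2/(d-1)$. Every smooth $\psi:\R^d\to\R$ satisfies
\[
\operatorname{Ent}(e^{\psi(V)})\le\tfrac c2\,\E\big[e^{\psi(V)}\|\nabla\psi(V)\|^2\big].
\]
\end{lemma}

Let $\nu$ be the measure on messages $s=(\omega,j,z)$ formed from the law of $\omega$, counting measure in $j$, and $(2\pi)^{-k_j/2}dz$. Put $\Pi_j=I-A_j^\top A_j$. Given the seed, $A_jZ$ and $\Pi_jZ$ are independent. So for $u\in\R^d$, the message $\cC(u+Z)$ has $\nu$-density
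\begin{equation}\label{eq:F}
F_s(u)=e^{-\|z-A_ju\|^2/2}\;\E\chi_j\big(A_j^\top z+\Pi_j(u+Z)\big)\le1.
\end{equation}
Each $F_s$ is either identically zero, in which case we discard $s$, or smooth and positive. The next lemma is a pointwise form of the Fisher information bounds in~\cite{barnes20,barnes21}, extended to real measurements.

\begin{lemma}\label{lem:F}
For all $s$ and $u$,
\begin{gather}
\|\nabla\log F_s(u)\|^2\le2\log(1/F_s(u)),\label{eq:self}\\
\textstyle\int\sqrt{F_s(u)}\,d\nu(s)\le2^{k/2}N.\label{eq:half}
\end{gather}
If $V$ is independent of $Z$ and of the randomness of $\cC$, and $\bar k,H$ are computed for $S=\cC(V+Z)$, then
\begin{equation}\label{eq:cost}
2\,\E\log(1/F_S(V))\le(\sqrt{\bar k}+\sqrt{2H})^2.
\end{equation}
\end{lemma}
\begin{proof}
Write the second factor of~\eqref{eq:F} as $\E\chi$. Its logarithmic gradient is $w=\E[Z\chi]/\E\chi$, which lies in the range of $\Pi_j$. Jensen's inequality and $\chi\le1$ give
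\[
e^{\|w\|^2}\le\E[e^{\langle w,Z\rangle}\chi]/\E\chi\le e^{\|w\|^2/2}/\E\chi,
\]
so $\|w\|^2\le2\log(1/\E\chi)$. The logarithmic gradient of the first factor is orthogonal to $w$ and has squared norm $\|z-A_ju\|^2$. Adding the two proves~\eqref{eq:self}.

For a fixed seed and label, and $0<\lambda<1$, we have $(2\pi)^{-k_j/2}\int F_s(u)^\lambda dz\le\lambda^{-k_j/2}$. Taking $\lambda=1/2$ proves~\eqref{eq:half}. With $p_j=\mathbb P\{J=j\mid\omega\}$, the same bound gives $\E[p_J\lambda^{k_J/2}F_S(V)^{\lambda-1}]\le1$. By Jensen's inequality and $\log(1/\lambda)\le(1-\lambda)/\lambda$,
\[
2\,\E\log(1/F_S(V))\le\frac{2H}{1-\lambda}+\frac{\bar k}\lambda.
\]
The infimum over $\lambda$ gives~\eqref{eq:cost}.
\end{proof}

For $V=0$ we have $\E[Z\mid S]=\nabla\log F_S(0)$, so the right side of~\eqref{eq:cost} bounds $\kappa d$.

For $\Topk$ and $\Randk$, let $\cE$ be the squared norm of the coordinates that an active agent retains from $Z$, and let $\bar\cE=\E\cE$. Unsent coordinates have conditional mean zero by sign symmetry, and $\cE\le2\log(1/F_S(0))$. Applying Lemma~\ref{lem:F} to an active agent gives
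\begin{equation}\label{eq:energy}
\begin{gathered}
\kappa d=p\bar\cE,\qquad k\le\bar\cE\le(\sqrt k+\sqrt{2\log N})^2,\\
\E e^{\cE/4}\le2^{k/2}N.
\end{gathered}
\end{equation}

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
Put $\tau=2\Lambda/\xi\ge24$. The hypotheses imply $c\le1/1728$, $c\tau\le1/72$ and $c\tau^2B\le2\Lambda/3$. In each mode we prove the first claim and construct a statistic $b\ge0$ with $\bar\E[\sL_v\mid b]=1$ such that
\begin{gather}
\bar P\{b>1.05B\}\le e^{-\Lambda},\label{eq:btail}\\
\log\bar\E[\sL_v^\lambda\mid b]\le\frac{c\tau(\tau+1)b}{1-c\tau},\quad\lambda\in\{1+\tau,-\tau\}.\label{eq:bmom}
\end{gather}

\emph{Sphere mode.} Let $\pi_s=\E F_s(V)$ and $b=\log(1/\pi_s)$. Under $\bar P$, the message has density $\pi_s$ and is independent of $U$. Also $\sL_v=F_s(Uv)/\pi_s$, and $Uv$ is uniform on $\cV$. Lemma~\ref{lem:lsi}, \eqref{eq:self} and~\eqref{eq:cost} give
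\begin{align*}
\bar\E[\sL_v\log\sL_v]&=\textstyle\int\operatorname{Ent}(F_s(V))\,d\nu(s)\\
&\le c\,\E\log(1/F_S(V))\le cK/2.
\end{align*}

For the other moments we adapt Herbst's argument~\cite{bgl}. Fix $s$ and let $\psi(\lambda)=\log\E F_s(V)^\lambda$. Apply Lemma~\ref{lem:lsi} to $\lambda\log F_s$ and use~\eqref{eq:self}. For every real $\lambda$ this gives
\[
\lambda\psi'(\lambda)-\psi(\lambda)\le-c\lambda^2\psi'(\lambda).
\]
So $(c+1/\lambda)\psi(\lambda)$, extended continuously at $0$, is nonincreasing. Its value at $1$ is $-(1+c)b$. Hence, both for $\lambda\ge1$ and for $-1/c<\lambda<0$,
\[
\log\bar\E[\sL_v^\lambda\mid s]=\psi(\lambda)+\lambda b\le\frac{c\lambda(\lambda-1)}{1+c\lambda}\,b,
\]
which implies~\eqref{eq:bmom}. At $\lambda=1/2$, monotonicity gives $\E\sqrt{F_s(V)}\ge\pi_se^{b/(2+c)}$. Integrating with~\eqref{eq:half} yields $\bar\E e^{b/(2+c)}\le2^{k/2}N$. By Markov's inequality, $b>(1+c/2)B$ has probability at most $e^{-\Lambda}$, which proves~\eqref{eq:btail}.

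\emph{Cube mode.} Let $a=r/\sqrt d$, so that $a^2\le c$ and $(1+a)^2\le1.05$. Put $y=v+Z$, and let $\cI$ be the transmitted index set, which is empty for an inactive agent. The joint law of the seed, the magnitudes $|[y]_j|$ and $\cI$ is the same for all $v\in\cV$. Given these, the signs are independent, and under $\bar P$ they are uniform. Therefore
\begin{equation}\label{eq:cube}
\sL_v=\prod_{j\in\cI}\frac{e^{[v]_j[y]_j}}{\cosh(a[y]_j)}.
\end{equation}
Let $b=\frac12\sum_{j\in\cI}[y]_j^2$. For fixed $x$, the function
\[
\log\cosh(\lambda x)-\lambda\log\cosh x-\lambda(\lambda-1)x^2/2
\]
is concave in $\lambda$ and vanishes at $0$ and $1$. Averaging over the signs thus gives $\log\bar\E[\sL_v^\lambda\mid b]\le c\lambda(\lambda-1)b$ for $\lambda\notin(0,1)$. This proves~\eqref{eq:bmom}. Differentiating at $\lambda=1$ also gives $\bar\E[\sL_v\log\sL_v]\le c\,\bar\E b$.

For an active agent, $\sqrt{2b}\le\sqrt\cE+a\sqrt k$. By~\eqref{eq:energy}, $2\bar\E b\le(1+a)^2\kappa d\le1.05K$, which proves the first claim. Also by~\eqref{eq:energy}, $\cE\le2B$ except with probability $e^{-\Lambda}$. In that case $b\le(1+a)^2B$, which proves~\eqref{eq:btail}.

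\emph{Tail bound.} On $\{b\le1.05B\}$, the right side of~\eqref{eq:bmom} is at most $\frac23\cdot\frac{25}{24}\cdot\frac{72}{71}\cdot1.05\,\Lambda<\frac79\Lambda$. Pointwise,
\[
(|\sL_v-1|-\xi)_+\le(1+\xi)^{-\tau}(\sL_v^{1+\tau}+\sL_v^{-\tau}),
\]
and $\tau\log(1+\xi)\ge\frac89\tau\xi=\frac{16}9\Lambda$. This event therefore contributes at most $2e^{-\Lambda}$. Its complement contributes at most $\bar\E[(\sL_v+1)\mathbf1\{b>1.05B\}]\le2e^{-\Lambda}$.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Here $r=\Theta(T^{-1/2})$. All implied constants are uniform in the losses, the datasets and the history.

\emph{One iteration.} Define $P_v$ as before for all $\|v\|\le r$, and let $\E_0$ refer to $v=0$. The vector $Z'=U^\top Z$ is standard Gaussian and independent of $U$, and $s=\cC(U(v+Z'))$. Hence
\[
\sL_v^0:=dP_v/dP_0=\E_0\big[e^{\langle v,Z'\rangle-\|v\|^2/2}\mid U,s\big].
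\]
The score $\varsigma=\E_0[Z'\mid U,s]=U^\top\E[Z\mid\cC(Z)]$ has covariance $\kappa I$. This follows from rotation invariance in sphere mode, and from invariance under signed permutations in cube mode.

Expand the exponential and apply the conditional Jensen inequality. In $L^m(P_0)$, for every fixed $m\ge1$, we obtain
\begin{equation}\label{eq:exp}
\sL_v^0=1+\langle v,\varsigma\rangle+O(r^2),\qquad1/\sL_v^0=O(1).
\end{equation}
By convexity, \eqref{eq:exp} also holds for mixtures over $v$, with $v$ replaced by its mean. By H\"older's inequality, the reciprocal of such a mixture is $1+O(r)$. If $g,g'$ are the current gradients of the two differing records, then~\eqref{eq:ratio} gives
\[
\E'_t\Xi_t^2=\frac{\kappa\|g-g'\|^2}{q^2\sigma^2}+O(r^3),\qquad\E'_t|\Xi_t|^3=O(r^3).
\]
The leading term is at most $4\kappa r^2/q^2$, with equality for~\eqref{eq:lin}.

\emph{Composition.} Gaussian limits of composition are known from~\cite{drs}. We prove the adaptive version needed here by Lindeberg's method. Let $\psi$ be a smooth convex approximation of $(e^\varepsilon-x)_+$, obtained from a mollifier of small compact support. Then $x^j|\psi^{(j)}(x)|$ is bounded on $(0,\infty)$ for $0\le j\le3$.

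Let $\Xi_t^*$ be independent and uniform on $\{\pm2\sqrt\kappa\,r/q\}$, and put
\[
\psi_t(x)=\E\,\psi\Big(x\prod_{t\le t'<T}(1+\Xi^*_{t'})\Big).
\]
For large $T$, each $\psi_t$ is convex and obeys the same derivative bounds. Uniformly in $x>0$ and $u>-1$,
\[
\psi_t(x+xu)=\psi_t(x)+x\psi_t'(x)u+\tfrac12x^2\psi_t''(x)u^2+O(|u|^3).
\]
For $|u|\le1/2$ this is Taylor's formula, and otherwise every term is $O(|u|^3)$. With $R_t=\prod_{t'<t}(1+\Xi_{t'})$, it follows that
\begin{align*}
&\E'_t\psi_{t+1}(R_{t+1})-\psi_t(R_t)\\
&\quad=\tfrac12R_t^2\psi''_{t+1}(R_t)\big(\E'_t\Xi_t^2-4\kappa r^2/q^2\big)+O(r^3).
\end{align*}
Summing over $t$ gives $\E'\psi(R)\le\psi_0(1)+O(T^{-1/2})$, and for~\eqref{eq:lin} this estimate is two-sided.

By the central limit theorem, $\psi_0(1)\to\E\psi(R^*)$, where $R^*=e^{\mu[Z]_1-\mu^2/2}$. Now let $\psi$ tend uniformly to $(e^\varepsilon-x)_+$. This function differs from $(x-e^\varepsilon)_+$ by an affine function, and both $R$ and $R^*$ have mean $1$. Therefore $\delta_T\to\E(R^*-e^\varepsilon)_+=\Psi_\varepsilon(\mu)$. Finally, \eqref{eq:exact} corresponds to $\mu=2\mu_{\varepsilon,\delta}/\sqrt C$.\qed

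\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
We first bound the residual by the contraction argument of~\cite{choco}. Let $X_t,\hat X_t$ have columns $x_{i,t},\hat x_{i,t}$. Put $\tilde X_t=X_t(I-\frac1n\mathbf1\mathbf1^\top)$ and $E_t=X_t-\hat X_t$, and let $a_t,e_t$ be their root mean square Frobenius norms. By Minkowski's inequality, the matrix with columns $\alpha m_{i,t}$ has root mean square norm at most
\[
\bar m=\alpha\sqrt{nd(G^2+\sigma^2)}/(1-\beta).
\]
We have $\hat X_t(W-I)=(\tilde X_t-E_t)(W-I)$ and $\|x-\Topk(x)\|\le(1-\frac k{2d})\|x\|$. Hence
\begin{align*}
a_{t+1}&\le(1-\gamma\rho)a_t+\gamma\phi e_t+\bar m,\\
e_{t+1}&\le(1-\tfrac k{2d})e_t+\gamma\phi(a_t+e_t)+\bar m.
\end{align*}
Set $\bar e=12d\bar m/(k\rho)$ and $\bar a=(\gamma\phi\bar e+\bar m)/(\gamma\rho)$. Since $\gamma(\phi+\phi^2/\rho)\le k/(4d)$ and $1+\phi/\rho\le3/\rho$, we have $\gamma\phi(\bar a+\bar e)+\bar m\le k\bar e/(2d)$. Induction from $a_0=e_0=0$ gives $a_t\le\bar a$ and $e_t\le\bar e$.

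An eavesdropper knows every $\hat X_t$ and can compute
\begin{align*}
Y&=\frac{1-\beta}\alpha\Big(\gamma\sum_{t<T}\sum_jw_{1j}(\hat x_{j,t}-\hat x_{1,t})-\hat x_{1,T}\Big)\\
&=\sum_{t<T}c_t(g_{1,t}+\theta_{1,t})+\frac{1-\beta}\alpha(x_{1,T}-\hat x_{1,T}),
\end{align*}
where $c_t=1-\beta^{T-t}\in[0,1]$ and $\sum_tc_t\ge T/2$.

Let $\bar\zeta$ be the mean record of agent $1$. The variables $\langle\mathbf1,g_{1,t}+\theta_{1,t}\rangle/\sqrt d$ are independent, with mean $G\bar\zeta$ and variance at most $G^2+\sigma^2$. So $\langle\mathbf1,Y\rangle/(\sqrt d\sum_tc_t)$ estimates $G\bar\zeta$ with root mean square error at most
\[
\sqrt{\frac{G^2+\sigma^2}T}\Big(\sqrt2+\frac{24\sqrt{nd^3}}{k\rho\sqrt T}\Big)\le\sqrt{\frac{6(G^2+\sigma^2)}T}.
\]
Flipping one record changes $G\bar\zeta$ by $2G/q$. By Markov's inequality, a test at the midpoint errs with probability at most $u=6q^2(G^2+\sigma^2)/(TG^2)$ under either dataset. DP requires $1-u\le e^\varepsilon u+\delta$, which is the claim.\qed

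\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
i) In sphere mode, given $v$, the pair $(Uv,s)$ has the law of $(V,S)$. This gives the second moment. By Haar invariance, $\E[U^\top h(s)\mid v]$ is fixed by every orthogonal map that fixes $v$, so it is a multiple of $v$. Its inner product with $v$ is $\E\langle V,h(S)\rangle=\vartheta r^2$, so it equals $\vartheta v$.

In cube mode, \eqref{eq:cube} gives $[h(s)]_j=a\tanh(a[y]_j)\mathbf1\{j\in\cI\}$. Thus the law of $\|h(s)\|$ does not depend on $v$. Averaging over the signs and using permutation symmetry,
\[
\E\big[[h(s)]_j\mid v\big]=[v]_j\,\E\big[\mathbf1\{j\in\cI\}\tanh^2(a[y]_j)\big]=\vartheta[v]_j.
\]
In both modes, $\E[v\mid g]=g/\sigma$ completes the proof.

ii) The magnitudes $|[y]_j|$ are independent and stochastically dominate $|[Z]_j|$. The sum $\sum_{j\in\cI}\tanh^2(a[y]_j)$ is nondecreasing in each of them. Using $\tanh^2x\ge x^2/(1+x^2)$ and then the Cauchy--Schwarz inequality,
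\[
\vartheta\ge\frac pd\,\E\frac{a^2\cE}{1+a^2\cE}\ge\frac pd\cdot\frac{a^2\bar\cE^2}{\bar\cE+a^2\E\cE^2}.
\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}\cE\le\E\|\nabla\cE\|^2=4\bar\cE$. Hence $\vartheta\ge\kappa a^2/(1+a^2(\bar\cE+4))$. Now use $G^2/a^2=d\sigma^2$ and $\bar\cE\le2k+4\log N$.

iii) If $v$ is uniform on $\cV$, its conditional mean given $(U,s)$ is $U^\top h(s)$. Bayes' rule, \eqref{eq:exp}, $\E V=0$ and $\E VV^\top=r^2I/d$ give
\[
\vartheta r^2=\E_0\frac{\|\E_V[V\sL^0_V]\|^2}{\E_V\sL^0_V}=\frac{\kappa r^4}d+O(r^5).
\]
Therefore $\Gamma=(1+O(r))\,d\sigma^2/\kappa$.\qed

\section{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor}}\label{app:conv}
Define $X_t,\tilde X_t$ as in Appendix~\ref{app:memory}, now for Algorithm~\ref{alg}. Let $Q_t=\operatorname{tr}(X_t(I-W)X_t^\top)$. Then
\[
Q_t\ge\rho\|\tilde X_t\|_F^2,\qquad\textstyle\sum_i\|o_{i,t}\|^2\le2Q_t,
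\]
and $\sum_i\langle x_{i,t}-\bar x_t,o_{i,t}\rangle=-Q_t$. We have $\E_t\hat o_{i,t}=o_{i,t}$ and $\E_t\|\hat o_{i,t}\|^2=\|o_{i,t}\|^2/\varpi$. Lemma~\ref{lem:dec} and $\gamma=\varpi/8$ give
\begin{equation}\label{eq:step}
\E_t\|X_{t+1}-X_t\|_F^2\le2\alpha^2n\Gamma+\gamma Q_t/2.
\end{equation}
Expanding the square and using $\|\nabla f_i\|\le G$,
\begin{align*}
&\E_t\|\tilde X_{t+1}\|_F^2-\|\tilde X_t\|_F^2\\
&\quad\le-2\gamma Q_t+2\alpha G\sqrt{nQ_t/\rho}+2\alpha^2n\Gamma+\gamma Q_t/2\\
&\quad\le-\gamma Q_t+2\alpha^2n\Gamma'.
\end{align*}
Since $\tilde X_0=0$, we obtain
\begin{equation}\label{eq:Q}
\gamma\textstyle\sum_{t<T}\E Q_t\le2\alpha^2n\Gamma'T.
\end{equation}

The increment $\bar x_{t+1}-\bar x_t$ has conditional mean $-\frac\alpha n\sum_i\nabla f_i(x_{i,t})$. The agents are conditionally independent, so its conditional variance is at most $n^{-2}$ times the right side of~\eqref{eq:step}. Smoothness and $\alpha\le1/L$ then give
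\begin{align*}
\E_tf(\bar x_{t+1})\le{}&f(\bar x_t)-\frac\alpha2\|\nabla f(\bar x_t)\|^2+\frac{\alpha L^2Q_t}{2n\rho}\\
&+\frac L{2n^2}\Big(2\alpha^2n\Gamma+\frac{\gamma Q_t}2\Big).
\end{align*}
Summing over $t$ and applying~\eqref{eq:Q} proves Theorem~\ref{thm:conv}.

With the step size of Corollary~\ref{cor}, and since $\gamma\rho\le1/8$, the theorem yields
\[
\mathcal G_T\le\sqrt{\frac{24L\Delta\Gamma}{nT}}+5G\sqrt{\frac{L\Delta}{\gamma\rho nT}}+\frac{2nL\Delta}{\gamma\rho T}.
\]
In case i), the second term of~\eqref{eq:noise} implies $(2k+4\log N+4)G^2\le d\sigma^2/144$. By Lemma~\ref{lem:dec} and $d/(d-1)\le2$,
\[
\Gamma\le1.01\,d\sigma^2/\kappa\le32.32\,dT\ell G^2/(q\varepsilon)^2,
\]
and $24\cdot32.32<28^2$. In case ii), Lemma~\ref{lem:dec} gives $\Gamma/T\to CdG^2/(q\mu_{\varepsilon,\delta})^2$, and $24C=100$. The privacy claims follow from Theorems~\ref{thm:main} and~\ref{thm:exact}.\qed

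\end{document}
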